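# Limits of Controllability Scores for Parabolic Systems with Finitely Many Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an infinite-dimensional system, the Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS) are defined through the $n$ largest eigenvalues of the controllability Gramian. They depend on the arbitrary integer $n$, and the problems defining them need not be convex. We study the limit $n\to\infty$ for exponentially stable parabolic systems with finitely many nodes.

Suppose first that the generator is self-adjoint and that the spectral measures of the nodes obey a nondegenerate power law on short intervals. We prove that the ratio of the $n$-th Gramian eigenvalues for two positive weight vectors has an explicit limit. If no nonzero combination of the nodes is smooth, then VCS and AECS converge to the same vector, the unique solution of an explicit strictly convex problem. For heat equations with smooth coefficients, and nodes having smooth edges of orders $\gamma_i$ with linearly independent amplitudes, this vector is proportional to $1/(2\gamma_i+3)$.

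For general analytic semigroups with spatially separated nodes and a Gramian of infinite rank, we also show that every VCS equals the nodes' shares of the numerical rank, up to an explicit error.

## 1. Introduction

### 1.1. Background

Controllability scores rank the nodes of a linear system by asking how a unit budget of input gain should be divided among them. They were introduced for networks by Sato and Terasaki [15]. Their uniqueness and their long-horizon limits are studied in [14, 17]. In finite dimensions they solve convex problems related to D- and A-optimal design [13].

Nakabe and Sato [8] carried the scores over to Hilbert spaces. There the Gramian is compact, so they retain only its $n$ largest eigenvalues. This creates two difficulties. First, both objective functions diverge as $n\to\infty$, and the scores are left depending on an arbitrary parameter. Second, selecting the largest eigenvalues destroys convexity. Uniqueness is proved in [8] only when the single-node Gramians commute and vanish outside a common $n$-dimensional subspace, and the general case is posed as an open problem. That rank condition already fails for a rod heated on an interval. Inoue and Sato [6] recover convexity by prescribing finitely many outputs, on which the score then depends.

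Passing to the limit $n\to\infty$ requires precise information on the Gramian eigenvalues $\mu_n$. Bounds of the form $\mu_n\le Ce^{-c\sqrt n}$ are due to Grubišić and Kressner [5] and Opmeer [10], and further bounds for the heat equation appear in [7]. For scalar Hankel operators, Widom [18] found root-exponential asymptotics at the level of $\log\mu_n$, while Pushnitski and Yafaev [12] treat power-like decay. However, a change of positive weights alters $\log\mu_n$ only by a bounded amount. The scores therefore depend on a term that these estimates do not resolve.

### 1.2. Contribution

We consider finitely many nodes and the infinite time horizon, and obtain three results.

1. For self-adjoint generators and nodes with regular spectral measures (Assumption 3.2), we compute $\lim_n\mu_n(W(p))/\mu_n(W(q))$ for all positive weights $p,q$. If no nonzero combination of the nodes is smooth, all VCS and all AECS converge to one vector (Theorem 3.3). This vector is a unique controllability score that involves no truncation. The proof rests on a local Weyl law (Theorem 3.4), which also gives the exact constant in the root-exponential decay.
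2. For analytic semigroups, separated nodes and a Gramian of infinite rank (Assumption 3.6), we locate every VCS up to an error $O(\ell_n\log\ell_n/n)$, where $\ell_n=\log(1/\mu_n)$ (Theorem 3.8). Neither self-adjointness nor spectral regularity is needed.
3. We verify the assumptions for heat equations with smooth coefficients in any dimension. Nodes with smooth edges and independent amplitudes have a limit score in closed form. For separated nodes of arbitrary shape, a single smooth piece of edge on one node forces all VCS to lie within $O(n^{-1/2}\log n)$ of each other (Corollary 4.2).

These results answer the uniqueness question of [8] asymptotically for the stated classes. We do not claim exact uniqueness at a fixed $n$.

### 1.3. Outline

Section 2 recalls the scores. Section 3 contains the limit theorems, and Section 4 applies them to heat equations. Section 5 lists what remains open. The appendices prove the local Weyl law and verify its hypothesis.

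## 2. Preliminaries

### 2.1. Notation

Let $\mathcal H$ be a separable real Hilbert space. We complexify spaces when necessary, and matrices act pointwise on vector-valued functions. The letters $C,c$ denote positive constants that do not depend on the asymptotic parameters. We write $\mathbf 1=(1,\dots,1)$.

The singular values of a compact operator are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_1$ is the trace norm. For compact $H\ge0$, let $N(\ell;H)$ be the number of eigenvalues greater than $e^{-\ell}$. If $\phi$ vanishes near $-\infty$, then $\phi(\ell+\log H)$ is taken to be zero on $\ker H$.

### 2.2. Controllability scores for infinite-dimensional systems

Let $A$ generate an exponentially stable semigroup on $\mathcal H$, and put $\Lambda=-A$. Fix linearly independent nodes $e_1,\dots,e_m\in\mathcal H$. They are orthonormal in [8], but we never use this. For weights $p_i\ge0$ and $P=\operatorname{diag}(p)$, define
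$$L(p)u=\sum_{i=1}^m\sqrt{p_i}\int_0^\infty e^{tA}e_i\,u_i(t)\,dt,\qquad u\in L^2((0,\infty);\mathbb C^m).$$
The controllability Gramian is $W(p)=L(p)L(p)^*=\sum_ip_iW_i$, where $W_i$ is the Gramian of node $i$ alone. Its eigenvalues $\mu_1(p)\ge\mu_2(p)\ge\cdots$ are continuous and nondecreasing in each $p_i$. The nonzero ones are also those of
$$H(p)=L(p)^*L(p)=P^{1/2}H(\mathbf 1)P^{1/2},$$
the integral operator with kernel $\sqrt{p_ip_j}\,\langle e^{tA}e_i,e^{t'A}e_j\rangle$. We abbreviate $N_p(\ell)=N(\ell;W(p))$.

Let $\Delta=\{p\mid p_i\ge0,\ \sum_ip_i=1\}$. Following [8], a *VCS of order $n$* and an *AECS of order $n$* are minimizers over $\Delta$ of
$$f_n(p)=-\sum_{k=1}^n\log\mu_k(p)\qquad\text{and}\qquad g_n(p)=\sum_{k=1}^n\frac1{\mu_k(p)},$$
respectively. Both functions equal $+\infty$ where $\mu_n(p)=0$. Minimizers exist by compactness whenever $\mu_n(\mathbf 1)>0$.

The next lemma is a form of the rational-function argument behind low-rank bounds for Lyapunov equations [1, 11].

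**Lemma 2.1.** *Let $\beta(\lambda)=\prod_{j=1}^M(\lambda-\lambda_j)/(\lambda+\lambda_j)$ with $\lambda_j>0$. Let $T_\beta$ act on $L^2((0,\infty);\mathbb C^m)$ by multiplying Laplace transforms by $\beta$. Then $L(p)T_\beta=\beta(\Lambda)L(p)$, and every compact operator $X$ defined on this space satisfies $\sigma_{j+mM}(X)\le\sigma_j(XT_\beta)$.*

*Proof.* Each factor acts as $u\mapsto u-2\lambda_je^{-\lambda_j\cdot}*u$, and $L(p)$ turns this convolution into $(\Lambda+\lambda_j)^{-1}$. This gives the identity. Since $|\beta|=1$ on the imaginary axis, $T_\beta$ is an isometry. Its range is defined by vanishing at the zeros of $\beta$, so it has codimension $mM$. The inequality follows from the min-max principle. ∎

## 3. Controllability scores as $n\to\infty$

### 3.1. The common limit of VCS and AECS

In this subsection $A$ is self-adjoint, and $E(\cdot)$ is the spectral measure of $\Lambda$. For $\lambda>1$ and $\kappa>0$, put $I_{\lambda,\kappa}=(\lambda,\lambda e^{\kappa/\log\lambda}]$.

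**Definition 3.1.** Let $0<s_1\le\dots\le s_m\le\infty$, and let $r\ge1$ be the number of finite $s_j$. A family $b=(b_1,\dots,b_m)$ in $\mathcal H$ is *regular with exponents $s_j$* if the following hold.

- For $j>r$, the vector $b_j$ is smooth, that is, $b_j\in\bigcap_k\operatorname{dom}(\Lambda^k)$.
- There is a positive definite $r\times r$ matrix $G$ such that, for all $\kappa>0$ and $j,k\le r$,
$$\lim_{\lambda\to\infty}\lambda^{(s_j+s_k)/2}\log\lambda\;\langle E(I_{\lambda,\kappa})b_j,b_k\rangle=\kappa\,G_{jk}.\tag{3.1}$$

Thus, on the intervals $I_{\lambda,\kappa}$, the spectral measure of $b_j$ resembles $G_{jj}\lambda^{-1-s_j}d\lambda$. The number $s_j$ is the critical Sobolev exponent of $b_j$. The spectrum may be discrete, and nothing is required at bounded frequencies.

**Assumption 3.2.** The generator $A$ is self-adjoint, and $e_i=\sum_jZ_{ji}b_j$ for a regular family $b$ and an invertible real matrix $Z$.

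Here $r=m$ holds exactly when no nonzero combination of the nodes is smooth. Set
$$\alpha_j=\frac1{1+s_j},\qquad\alpha_{m+1}=0,\qquad\Theta=\sum_{j=1}^m\alpha_j,$$
so that $\alpha_j=0$ for $j>r$. Let $Z_j$ consist of the first $j$ rows of $Z$. We consider the following concave maximization problem.

> $$\text{maximize}\quad\Psi(p):=\frac1\Theta\sum_{j:\ \alpha_j>\alpha_{j+1}}(\alpha_j-\alpha_{j+1})\log\det(Z_jPZ_j^\top)\qquad\text{subject to}\quad p\in\Delta.\tag{3.2}$$

**Theorem 3.3.** *Suppose that Assumption 3.2 holds, and let $p,q\in(0,\infty)^m$. As $n\to\infty$:*

1. *$\log\mu_n(p)\sim-\pi\sqrt{2n/\Theta}$.*
2. *$\mu_n(p)/\mu_n(q)\to\exp(\Psi(p)-\Psi(q))$.*
3. *Every accumulation point of a sequence of VCS, or of AECS, of order $n$ solves Problem (3.2). If $r=m$, this problem has exactly one solution $p^*$, and all these sequences converge to $p^*$.*

The proof uses the following local Weyl law. It counts the eigenvalues within a bounded factor of $e^{-\ell}$, and it describes how the corresponding inputs are spread over the channels.

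**Theorem 3.4.** *Let $A$ be self-adjoint, let $b$ be regular, and let $H_b$ be the operator $H(\mathbf 1)$ formed with $b_j$ in place of $e_j$. For every $\phi\in C_c(\mathbb R)$ and every $m\times m$ matrix $Y$,*
$$\lim_{\ell\to\infty}\frac1\ell\operatorname{tr}\big[Y\phi(\ell+\log H_b)\big]=\frac1{\pi^2}\Big(\sum_{j=1}^m\alpha_jY_{jj}\Big)\int_{\mathbb R}\phi .$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.3.* **Step 1: counting eigenvalues.** Factor $ZP^{1/2}=UO$ with $U$ lower triangular and $O$ orthogonal. Put $b_k'=\sum_{j\ge k}U_{jk}b_j$, so that $H(p)=O^\top H_{b'}O$.

In (3.1), the terms of $b'_k$ with $s_j>s_k$ are negligible. Hence $b'$ is regular with the same exponents and with matrix $U_0^\top GU_0$. Here $U_0$ is the invertible $r\times r$ matrix that keeps only the entries $U_{jk}$ with $s_j=s_k$. Theorem 3.4 gives
$$\frac1\ell\operatorname{tr}\big[Y\phi(\ell+\log H(p))\big]\to\frac{\operatorname{tr}[YK(p)]}{\pi^2}\int\phi,\qquad K(p)=O^\top\operatorname{diag}(\alpha_j)\,O.\tag{3.3}$$
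The first $j$ rows of $O$ span the row space of $Z_jP^{1/2}$. Therefore
$$K(p)=\sum_j(\alpha_j-\alpha_{j+1})\,P^{1/2}Z_j^\top(Z_jPZ_j^\top)^{-1}Z_jP^{1/2},\qquad K(p)_{ii}=\Theta\,p_i\,\partial_i\Psi(p).\tag{3.4}$$

Take $Y=I$ in (3.3), and approximate the indicator of an interval from above and below. For each fixed $\tau\in\mathbb R$ we obtain
$$N_p(\ell+\tau)-N_p(\ell)=\pi^{-2}\Theta\tau\ell+o(\ell).\tag{3.5}$$
Summation yields $N_p(\ell)\sim\Theta\ell^2/(2\pi^2)$, which is assertion 1.

**Step 2: changing the weights.** Let $Y=\operatorname{diag}(\log(p_i/q_i))$ and $p_i(v)=q_i^{1-v}p_i^v$ for $0\le v\le1$. Then $H(p(v))=e^{vY/2}H(q)e^{vY/2}$. By analytic perturbation theory, its nonzero eigenvalues $\mu$ and unit eigenvectors $u$ can locally be chosen analytic in $v$, and $(\log\mu)'=\langle Yu,u\rangle$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\epsilon]$ and to $1$ on $[\epsilon,\infty)$. Then
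$$\frac d{dv}\operatorname{tr}\psi\big(\ell+\log H(p(v))\big)=\operatorname{tr}\big[Y\psi'\big(\ell+\log H(p(v))\big)\big].$$
Since $|\log\mu_k(p(v))-\log\mu_k(q)|\le\|Y\|$, formula (3.5) for $q$ shows that the right side is $O(\ell)$, uniformly in $v$. We integrate in $v$ and apply (3.3), (3.4) and dominated convergence. At $v=0$ and $v=1$, the trace of $\psi$ differs from the counting function by $O(\epsilon\ell)+o(\ell)$, again by (3.5). Letting $\epsilon\to0$ gives
$$N_p(\ell)-N_q(\ell)=\pi^{-2}\Theta\,d\,\ell+o(\ell),\qquad d:=\Psi(p)-\Psi(q).\tag{3.6}$$

Now put $\ell=-\log\mu_n(q)$. For every $\epsilon>0$ we have $N_q(\ell)<n\le N_q(\ell+\epsilon)$, so $n=N_q(\ell)+o(\ell)$. By (3.5) and (3.6),
$$N_p(\ell-d-\epsilon)<n<N_p(\ell-d+\epsilon)$$
for large $n$. Thus $|\log\mu_n(p)+\ell-d|\le\epsilon$, which proves assertion 2.

**Step 3: the minimizers.** Let $\mathcal E_n(p)$ denote either $\exp((f_n(\mathbf 1)-f_n(p))/n)$ or $g_n(\mathbf 1)/g_n(p)$. The scores of order $n$ maximize $\mathcal E_n$ over $\Delta$, and $\mathcal E_n$ is nondecreasing in each variable. By assertion 2 and the Stolz–Cesàro theorem, in both cases
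$$\mathcal E_n(p)\to\mathcal E(p):=e^{\Psi(p)-\Psi(\mathbf 1)}\qquad\text{on }(0,\infty)^m.$$
The function $\mathcal E$ is continuous on $[0,\infty)^m$.

Suppose that a subsequence of maximizers tends to $\bar p$. For positive $q\in\Delta$ and $\epsilon>0$, monotonicity gives $\mathcal E_n(q)\le\mathcal E_n(\bar p+\epsilon\mathbf 1)$ far along this subsequence. Hence $\mathcal E(q)\le\mathcal E(\bar p+\epsilon\mathbf 1)$. Letting $\epsilon\to0$ shows that $\bar p$ solves (3.2).

If $r=m$, the term $j=m$ of $\Psi$ is $(\alpha_m/\Theta)\sum_i\log p_i$ plus a constant. Thus $\Psi$ is strictly concave in the interior of $\Delta$ and equals $-\infty$ on its boundary. The solution is unique, and compactness of $\Delta$ gives convergence. ∎

### 3.2. The limit score in two special cases

**Corollary 3.5.** *Suppose that Assumption 3.2 holds with $r=m$. If the nodes themselves form a regular family, then*
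$$p_i^*=\frac{(1+s_i)^{-1}}{\sum_j(1+s_j)^{-1}}.\tag{3.7}$$
*If all exponents are equal, then $p_i^*=1/m$ for every $Z$.*

*Proof.* In the first case we may take $Z=I$, and $\Psi(p)=\Theta^{-1}\sum_i\alpha_i\log p_i$. In the second case only the term $j=m$ occurs in (3.2). ∎

### 3.3. Asymptotic uniqueness of VCS for separated nodes

We now drop self-adjointness and regularity. Instead we require that different nodes hardly interact at short times.

**Assumption 3.6.** The semigroup $e^{tA}$ is analytic, $W(\mathbf 1)$ has infinite rank, and there is $\theta>0$ such that
$$|\langle e^{tA}e_i,e^{t'A}e_j\rangle|\le C\exp\big(-c(t+t')^{-\theta}\big)\qquad(i\ne j,\ 0<t+t'\le1).\tag{3.8}$$

We first collect three eigenvalue bounds. Part (a) is the known bound of [5, 10], which comes from the same argument as the other two.

**Lemma 3.7.** *If $e^{tA}$ is analytic, the following hold uniformly for $p\in[0,1]^m$ and large $\ell$.*

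- *(a) $N_p(\ell)\le C\ell^2$. Equivalently, $\mu_k(p)\le Ce^{-c\sqrt k}$.*
- *(b) At most $C\ell\log\ell$ eigenvalues of $W(p)$ lie in $[\ell^{-10}e^{-\ell},\ell^{10}e^{-\ell}]$.*
- *(c) For $t_0=\ell^{-2/\theta}$, the operator $L(p)1_{(t_0,\infty)}$ is within $e^{-2\ell}$ in norm of an operator of rank at most $C\ell\log\ell$.*

*Proof.* The spectrum of $\Lambda$ lies in a region $\{|\lambda|>\lambda_0,\ |\arg\lambda|<\omega_0\}$ with $\lambda_0>0$ and $\omega_0<\pi/2$. On the boundary of this region, $\|(\lambda-\Lambda)^{-1}\|\le C/|\lambda|$.

Given $0<t_0\le1/2$ and an integer $k\ge1$, let $\beta$ have zeros of multiplicity $k$ at $\lambda_0e^j$ for $0\le j\le\lceil\log(k/t_0)\rceil$. On the boundary we have $|\beta|\le1$. Where $|\lambda|\le\lambda_0k/t_0$, the factors with a zero comparable to $|\lambda|$ give $|\beta|\le e^{-ck}$. The Cauchy integral therefore yields
$$\|e^{t_0A}\beta(\Lambda)\|\le Ce^{-ck}\log(k/t_0).$$
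The operators $L(p)1_{(t_0,\infty)}$ and $e^{t_0A}L(p)$ have the same singular values. Lemma 2.1 gives an integer $M\le Ck\log(k/t_0)$ with
$$\sigma_{j+M}\big(L(p)1_{(t_0,\infty)}\big)\le Ce^{-ck}\log(k/t_0)\,\sigma_j(L(p)).$$
Moreover, $\|L(p)1_{(0,t_0)}\|\le C\sqrt{t_0}$.

Let $C'$ be a large constant. For (c), take $j=1$ and $k=\lceil C'\ell\rceil$. For (a), take the same $j,k$ and $t_0=e^{-2\ell}$. For (b), take $t_0=e^{-2\ell}$ and $k=\lceil C'\log\ell\rceil$, and let $j$ be the first index with $\mu_j(p)\le\ell^{10}e^{-\ell}$. Then $\mu_{j+M}(p)<\ell^{-10}e^{-\ell}$. ∎

**Theorem 3.8.** *Suppose that Assumption 3.6 holds, and put $\ell_n=-\log\mu_n(\mathbf 1)$. For all large $n$, every VCS $p$ of order $n$ satisfies*
$$\Big|p_i-\frac{N(\ell_n;W_i)}n\Big|\le C\,\frac{\ell_n\log\ell_n}n\qquad(i=1,\dots,m).$$
*In particular, the diameter of the set of VCS tends to zero if $\ell_n\log\ell_n=o(n)$.*

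The number $N(\ell_n;W_i)$ counts the directions that node $i$ reaches on its own with energy less than $1/\mu_n(\mathbf 1)$. The theorem thus identifies what the VCS measures.

*Proof.* **Step 1: an approximate fixed point.** Put $q=(1-n^{-2})p+n^{-2}\mathbf 1/m$. Monotonicity gives $f_n(q)\le f_n(p)+2/n$. Let $\Pi$ project onto the span of $n$ leading eigenvectors of $H=H(q)$. Let $Y_i$ project onto the $i$-th input channel, and set $w_i=\operatorname{tr}(Y_i\Pi)/n$. Then $w\in\Delta$. The passage from $q$ to $w$ is the multiplicative update of optimal design [16].

For positive $q'\in\Delta$, let $D=\operatorname{diag}(q_i'/q_i)$. The operator $H(q')$ has the same nonzero eigenvalues as $H^{1/2}DH^{1/2}$. Compressing the latter to $\operatorname{ran}\Pi$ and using Jensen's inequality, we get
$$f_n(q)-f_n(q')\ge\log\det\big(\Pi D|_{\operatorname{ran}\Pi}\big)\ge\operatorname{tr}(\Pi\log D)=n\sum_iw_i\log\frac{q_i'}{q_i}.$$
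The left side is at most $2/n$, because $p$ is optimal. Let $q'\to w$. Pinsker's inequality gives $\sum_i|w_i-q_i|\le2/n$, and hence
$$np_i=\operatorname{tr}(Y_i\Pi)+O(1).\tag{3.9}$$

**Step 2: smoothing the projection.** Write $\ell=\ell_n$, $\delta=e^{-\ell}$ and $h(x)=x/(x+\delta)$. Lemma 3.7(a) gives $n\le C\ell^2$. Hence $q_i\ge\ell^{-5}$ and $\ell^{-5}\delta\le\mu_n(q)\le\delta$. We claim that
$$\|\Pi-h(H)\|_1+|\operatorname{tr}h(q_iW_i)-N(\ell;W_i)|\le C\ell\log\ell.\tag{3.10}$$
Indeed, each eigenvalue of $H$ or $W_i$ in the interval of Lemma 3.7(b) contributes at most $1$. Each other eigenvalue contributes at most $\ell^{-5}$. By part (a), those with index above $C\ell^2$ contribute $O(1)$ in total.

**Step 3: decoupling the nodes.** Let $H^{\rm d}=\sum_iY_iHY_i$ and $t_0=\ell^{-2/\theta}$. By (3.8), the kernel of $H-H^{\rm d}$ is $O(e^{-c\ell^2})$ on $(0,t_0)^2$. The remaining parts of $H$ and $H^{\rm d}$ contain the factor $L(q)1_{(t_0,\infty)}$ or its adjoint. By Lemma 3.7(c), $H-H^{\rm d}$ is therefore within $Ce^{-2\ell}$ of an operator of rank $O(\ell\log\ell)$. Consequently,
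$$h(H)-h(H^{\rm d})=\delta(H^{\rm d}+\delta)^{-1}(H-H^{\rm d})(H+\delta)^{-1}$$
is within $Ce^{-\ell}$ of such an operator. It also has norm at most $1$, and by Lemma 3.7(a) its singular values with index above $C\ell^2$ sum to $O(1)$. Its trace norm is thus $O(\ell\log\ell)$.

Finally, $\operatorname{tr}[Y_ih(H^{\rm d})]=\operatorname{tr}h(q_iW_i)$. Combining this with (3.9) and (3.10) proves the theorem. ∎

## 4. Application to heat equations

Let $\Omega\subset\mathbb R^d$ be bounded and open, let $\mathcal H=L^2(\Omega)$, and consider
$$A=\nabla\cdot(\mathsf D\nabla)-\mathsf v\cdot\nabla-c_0\tag{4.1}$$
with Dirichlet conditions. We assume that the coefficients are real, bounded and measurable, that $\mathsf D$ is symmetric and uniformly positive definite, and that $A$ is exponentially stable.

The semigroup is analytic, and (3.8) holds with $\theta=1$ whenever the supports of the nodes are at positive distance from each other. This is the Davies–Gaffney estimate [4]. Indeed, with $d_i=\operatorname{dist}(\cdot,\operatorname{supp}e_i)$, the energy inequality gives $\|e^{kd_i}e^{tA}e_i\|\le e^{C(1+k^2)t}\|e_i\|$. Taking $k=c/t$ with small $c$ shows that $e^{tA}e_i$ has norm $O(e^{-c'/t})$ outside any fixed neighborhood of $\operatorname{supp}e_i$.

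For the next two results, assume also that $\mathsf v=0$ and that $\mathsf D,c_0$ are smooth in $\Omega$. Let $\varrho$ be a smooth function on an open set $\mathcal N\subset\Omega$ with $\mathsf D\nabla\varrho\cdot\nabla\varrho=1$, and put $\mathcal S=\{\varrho=0\}$. For example, $\varrho$ can be the signed distance, in the metric $\mathsf D^{-1}$, to a smooth two-sided hypersurface. This hypersurface may be disconnected.

We say that $b$ has an *edge of order $\gamma\ge0$* with *amplitude* $\varphi|_{\mathcal S}$ if
$$b-\varphi\,\varrho_+^\gamma\in C_c^\infty(\Omega),\qquad\varphi\in C_c^\infty(\mathcal N),$$
where $\varrho_+^0=1_{\{\varrho>0\}}$. A jump has order $0$, and a kink has order $1$.

**Proposition 4.1.** *Functions with edges of orders $\gamma_1\le\dots\le\gamma_m$ and linearly independent amplitudes form a regular family with exponents $s_j=\gamma_j+\frac12$.*

**Corollary 4.2.** *Let $A$ be as in (4.1), with smooth coefficients and $\mathsf v=0$.*

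1. *If the nodes have edges of orders $\gamma_i$ with linearly independent amplitudes, then all VCS and all AECS converge to*
$$p_i^*=\frac{(2\gamma_i+3)^{-1}}{\sum_j(2\gamma_j+3)^{-1}}.\tag{4.2}$$
2. *Let the nodes have supports at positive distance from each other. Suppose that, on some open set $\mathcal O\subset\mathcal N$ meeting $\mathcal S$, the function $e_1-\varphi\varrho_+^\gamma$ is smooth for some $\gamma\ge0$ and some smooth nowhere vanishing $\varphi$. Then the set of VCS of order $n$ has diameter $O(n^{-1/2}\log n)$.*

Both results are proved in Appendix B. Assertion 2 applies, for instance, when one node is the indicator of a polyhedron and the others are arbitrary $L^2$ functions with separated supports.

**Example 4.3.** Consider the rod $\Omega=(0,1)$. Let the nodes be normalized indicators of compact subintervals with disjoint interiors; the intervals may be adjacent. Their jumps are linearly independent, since a compactly supported step function without jumps vanishes. Both scores therefore tend to $(1/m,\dots,1/m)$, whatever the positions and lengths.

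Next let $e_1$ be a normalized indicator and $e_2$ a normalized tent function, with disjoint compact supports. Then
$$\log\mu_n(p)\sim-\pi\sqrt{15n/8},\qquad\frac{\mu_n(p)}{\mu_n(\mathbf 1)}\to p_1^{5/8}p_2^{3/8},\qquad p^*=\Big(\frac58,\frac38\Big).$$
For the rotated nodes $(\sqrt3e_1+e_2)/2$ and $(-e_1+\sqrt3e_2)/2$, Problem (3.2) amounts to maximizing $2\log(3p_1+p_2)+3\log(p_1p_2)$. This gives $p_1^*=(1+\sqrt{13})/8$.

**Example 4.4.** Let $A=\nabla^2-\mathsf v\cdot\nabla$ with constant $\mathsf v$. Suppose that the nodes have separated supports and edges of orders $\gamma_i$ with nonzero amplitudes. Multiplication by $e^{-\mathsf v\cdot x/2}$ conjugates $A$ to $\nabla^2-|\mathsf v|^2/4$. It preserves the orders and changes the Gramian eigenvalues by bounded factors.

Theorem 3.3(1), applied to each node alone, gives $N(\ell;W_i)\sim\ell^2/(\pi^2(2\gamma_i+3))$. In particular $\ell_n=O(\sqrt n)$. By Theorem 3.8, the VCS of this non-self-adjoint system also converges to (4.2).

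## 5. Concluding remarks

For self-adjoint systems with regular nodes and no smooth combination, the truncation in the definition of [8] can be removed. The resulting score is unique and is the same for the volumetric and energy criteria. It depends only on the Sobolev exponents of the linear combinations of the nodes. For nodes with independent edges, any dependence of the truncated scores on position, size or diffusivity disappears in the limit.

We have not obtained a rate in Theorem 3.3 or an AECS counterpart of Theorem 3.8. Infinitely many nodes are not covered, and neither are non-analytic semigroups such as those of weakly damped waves.

## References

1. B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017).
2. J. Cheeger, M. Gromov, and M. Taylor, *Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds*, J. Differential Geom., 17 (1982).
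3. H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, 1987.
4. E. B. Davies, *Heat kernel bounds, conservation of probability and the Feller property*, J. Anal. Math., 58 (1992).
5. L. Grubišić and D. Kressner, *On the eigenvalue decay of solutions to operator Lyapunov equations*, Systems Control Lett., 73 (2014), pp. 42–47.
6. D. Inoue and K. Sato, *Controllability allocation scores for linear infinite-dimensional systems*, arXiv:2610.28205.
7. M. Lazar and E. Zuazua, *Eigenvalue bounds for the Gramian operator of the heat equation*, Automatica (2024).
8. Y. Nakabe and K. Sato, *Extension of controllability score to infinite-dimensional systems*, arXiv:2503.08011.
9. D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964).
10. M. R. Opmeer, *Decay of singular values of the Gramians of infinite-dimensional systems*, Proc. European Control Conference, 2015, pp. 1183–1188.
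11. T. Penzl, *Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case*, Systems Control Lett., 40 (2000).
12. A. Pushnitski and D. Yafaev, *Spectral asymptotics for compact self-adjoint Hankel operators*, arXiv:1601.01134.
13. K. Sato, *Relationship between controllability scoring and optimal experimental design*, arXiv:2602.11921.
14. K. Sato and R. Kawamura, *Uniqueness analysis of controllability scores and their application to brain networks*, arXiv:2408.03023.
15. K. Sato and S. Terasaki, *Controllability scores for selecting control nodes of large-scale network systems*, arXiv:2205.03032.
16. S. D. Silvey, D. M. Titterington, and B. Torsney, *An algorithm for optimal designs on a finite design space*, Comm. Statist. Theory Methods, 7 (1978).
17. K. Umezu and K. Sato, *Infinite-horizon controllability scores for linear time-invariant systems*, arXiv:2601.10260.
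18. H. Widom, *Hankel matrices*, Trans. Amer. Math. Soc., 121 (1966).
19. S. Zelditch, *Kuznecov sum formulae and Szegő limit formulae on manifolds*, Comm. Partial Differential Equations, 17 (1992).

## Appendix A. Proof of Theorem 3.4

We first show that frequencies below $e^{\eta\ell}$ change the trace in Theorem 3.4 by only $O(\eta\ell)$. We then treat an exact power law, and finally compare the given spectral measure with it at the remaining frequencies. Throughout, $\phi$ and $Y$ are fixed and $\delta=e^{-\ell}$.

### A.1. Hankel operators on a strip

As in [18], we use a logarithmic frequency variable. The map
$$u\mapsto F,\qquad F(z)=e^{z/2}\int_0^\infty\exp(-te^z)\,u(t)\,dt,$$
is unitary from $L^2((0,\infty);\mathbb C^m)$ onto the Hardy space of the strip $|\operatorname{Im}z|<\pi/2$, with norm
$$\|F\|^2=\frac1{2\pi}\sum_\pm\int|F(x\pm i\pi/2)|^2dx=\frac1\pi\int\cosh(\pi\xi)\,|\hat F(\xi)|^2d\xi.\tag{A.1}$$
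Here $\hat F$ is the unitary Fourier transform of $F|_{\mathbb R}$. Real translations are unitary on this space, and its reproducing kernel on $\mathbb R$ is $1/(2\cosh\frac{x-y}2)$. In particular, $|F(x)|\le\|F\|$ and $\|F\|_{L^2(\mathbb R)}^2\le\pi\|F\|^2$.

For a finite positive semidefinite matrix measure $\nu$ on $\mathbb R$, define $H_\nu$ by $\langle H_\nu F,F\rangle=\int F^*\,d\nu\,F$. By *mass* we mean the trace of $\nu$, so $\|H_\nu\|$ is at most the total mass. The operator $H_b$ becomes $H_\nu$ with
$$\nu_{jk}(J)=\int_{\log\lambda\in J}\lambda^{-1}\,\langle E(d\lambda)b_j,b_k\rangle.\tag{A.2}$$

Let $\chi$ be bounded and holomorphic on the strip and real on $\mathbb R$. Let $T_\chi$ be multiplication by $\chi$, which is the compression of a multiplication operator on the boundary. Then
$$T_\chi^*H_\nu=H_\nu T_\chi=H_{\chi\nu},\qquad\|T_\chi-T_\chi^*\|\le2\sup|\operatorname{Im}\chi|.\tag{A.3}$$
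The products in Lemma 2.1 become $\beta(z)=\prod_{j=1}^M\tanh\frac{z-x_j}2$, and that lemma gives
$$N(\ell;H_\nu)\le mM+N(\ell;H_{\beta^2\nu}).\tag{A.4}$$

Write $\Phi(\nu)=\phi(\ell+\log H_\nu)$ and $R_\nu=\delta(H_\nu+\delta)^{-1}$.

**Lemma A.1.** *If $\nu$ has mass $o(\delta)$ outside an interval of length $X$, then $\operatorname{rank}\Phi(\nu)\le C(X+1)$ for large $\ell$. The constant depends only on $m$ and $\phi$.*

*Proof.* Choose an integer $\tau$ with $\operatorname{supp}\phi\subset(-\tau,\tau)$, and let $\nu_1$ be the restriction of $\nu$ to the interval. Give $\beta$ a zero of multiplicity $\tau+1$ at each integer within distance $1/2$ of the interval. Then $M\le(X+2)(\tau+1)$. Since $\tanh^2(1/4)<e^{-2}$, we have $\beta^2\nu_1\le e^{-2\tau-2}\nu$. By (A.4),
$$N(\ell+\tau;H_\nu)\le N(\ell+\tau+1;H_{\nu_1})\le mM+N(\ell-\tau;H_\nu).\qquad∎$$

We also need a way to compare traces. We have $\Phi(\nu)=\tilde\phi(R_\nu)$ for a fixed $\tilde\phi\in C[0,1]$. Suppose that $T$ commutes with $Y$, that $\|T\|\le3$, and that $\|R_{\nu'}T-TR_\nu\|\le\epsilon$. Polynomial approximation of $\tilde\phi$ shows that $\|\Phi(\nu')T-T\Phi(\nu)\|\to0$ uniformly as $\epsilon\to0$. Cyclicity of the trace then gives
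$$\big|\operatorname{tr}[YT\Phi(\nu)]-\operatorname{tr}[YT\Phi(\nu')]\big|\le\vartheta(\epsilon)\big(\operatorname{rank}\Phi(\nu)+\operatorname{rank}\Phi(\nu')\big),\tag{A.5}$$
where $\vartheta$ depends only on $\phi$ and $Y$, and $\vartheta(\epsilon)\to0$ as $\epsilon\to0$.

### A.2. Low frequencies are negligible

The next argument is a holomorphic version of IMS localization [3]. For $\eta>0$, define
$$\chi_\eta(z)=\frac1{\sqrt\pi\,\ell^{1/4}}\int_{-\infty}^0\exp\Big(-\frac{(z+y-\eta\ell)^2}{\sqrt\ell}\Big)dy.$$
This function increases from $0$ to $1$ on $\mathbb R$. For large $\ell$ and $z=x+iy$ in the strip,
$$|\chi_\eta(z)|\le2\chi_\eta(x),\qquad|\chi_\eta'(z)|+|\operatorname{Im}\chi_\eta(z)|\le C\ell^{-1/4},\qquad\min\{\chi_\eta(x),1-\chi_\eta(x)\}\le e^{-(x-\eta\ell)^2/\sqrt\ell}.\tag{A.6}$$

Fix $0<\eta<1/2$. Call a measure, possibly depending on $\ell$, *admissible* if it is supported in $[-\eta\ell,\infty)$, has total mass $e^{O(\ell)}$, and has mass $O(e^{-2\ell})$ on $(2\ell,\infty)$. Lemma A.1 gives $\operatorname{rank}\Phi\le C\ell$ for such measures. The measure (A.2) is admissible.

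**Lemma A.2.** *If $\nu$ and $\nu'$ are admissible and agree on $(\eta\ell,\infty)$, then*
$$|\operatorname{tr}[Y\Phi(\nu)]-\operatorname{tr}[Y\Phi(\nu')]|\le C\eta\ell+o(\ell),$$
*where $C$ depends only on $m$, $\phi$ and $Y$.*

*Proof.* For $T=T_\chi$, formula (A.3) gives the identity
$$R_{\nu'}T^*-TR_\nu=R_{\nu'}\big[\delta^{-1}(H_{\chi\nu}-H_{\chi\nu'})+T^*-T\big]R_\nu.$$
Take $\chi=\chi_{2\eta}$. By (A.6), $\|T^*-T\|\to0$ and
$$\|H_{\chi\nu}-H_{\chi\nu'}\|\le\exp(-\eta^2\ell^{3/2}+O(\ell))=o(\delta).$$
Hence $\|R_{\nu'}T-TR_\nu\|\to0$, and (A.5) yields
$$\operatorname{tr}[YT\Phi(\nu)]=\operatorname{tr}[YT\Phi(\nu')]+o(\ell).$$

Let $\nu_-$ be the restriction of $\nu$ to $[-\eta\ell,3\eta\ell]$. The same argument, with $1-\chi$ in place of $\chi$, gives
$$\operatorname{tr}[Y(I-T)\Phi(\nu)]=\operatorname{tr}[Y(I-T)\Phi(\nu_-)]+o(\ell).$$
By Lemma A.1 the right side has modulus at most $C\eta\ell+o(\ell)$. The same holds for $\nu'$, and adding the two parts proves the lemma. ∎

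### A.3. An exact power law

**Lemma A.3.** *Let $m=1$, $a>1$ and $\nu_a=e^{-ax}1_{\{x\ge0\}}dx$. Then $\ell^{-1}\operatorname{tr}\Phi(\nu_a)\to(\pi^2a)^{-1}\int\phi$.*

*Proof.* We first establish the global law
$$N(\ell):=N(\ell;H_{\nu_a})\sim\frac{\ell^2}{2\pi^2a}.\tag{A.7}$$
Laws of this kind go back to Widom [18]. We include a proof, whose upper bound uses products of Newman's type [9]. Put $\varpi(y)=-\log\tanh^2(y/2)$. This function is even, decreases in $|y|$, and has integral $\pi^2$.

*Upper bound.* Fix a small $h>0$. Let $\beta_X$ have simple zeros at the points of $h\mathbb Z\cap[-1/h,X+1/h]$, so that its degree is $X/h+O(1)$. On $[0,X]$ we have $\beta_X^2\le e^{-\tau}$, where
$$\tau=2\sum_{1\le k\le h^{-2}}\varpi(kh),\qquad h\tau\to\pi^2\quad(h\to0).$$
Put $\ell'=\ell+\log\pi$ and $\beta=\prod_{0\le k\le\ell'/\tau}\beta_{(\ell'-k\tau)/a}$. Then $\beta(x)^2e^{-ax}\le e^{-\ell'}$ for all $x\ge0$, so $\|H_{\beta^2\nu_a}\|\le e^{-\ell}$. By (A.4),
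$$N(\ell)\le\deg\beta=\frac{\ell^2}{2ah\tau}+O(\ell).$$
Letting $h\to0$ gives the upper bound in (A.7).

*Lower bound.* All terms of the Fredholm series of $\det(I+e^\ell H_{\nu_a})$ are nonnegative. Keeping the $n$-th term and using Cauchy's determinant formula, we get
$$\det(I+e^\ell H_{\nu_a})\ge\frac1{2^nn!}\int_{(0,\infty)^n}\exp\Big(\sum_i(\ell-ax_i)-\sum_{i<j}\varpi(x_i-x_j)\Big)dx.$$
Take $n=\lfloor\ell^2/(2\pi^2a)\rfloor$. Apply Jensen's inequality with independent $x_i$ of density $\rho(x)=2a\ell^{-2}(\ell-ax)$ on $[0,\ell/a]$. For large $\ell$ we have $\rho\le1$, and
$$\int(\ell-ax)\rho\,dx=\frac{2\ell}3,\qquad\iint\varpi(x-y)\rho(x)\rho(y)\,dx\,dy\le\pi^2\int\rho^2=\frac{4\pi^2a}{3\ell}.$$
It follows that
$$\log\det(I+e^\ell H_{\nu_a})\ge\frac{\ell^3}{6\pi^2a}-O(\ell^2\log\ell).$$
The left side equals $\int_{\mathbb R}N(y)(1+e^{y-\ell})^{-1}dy=\int_0^\ell N(y)\,dy+O(\ell^2)$. Together with the upper bound, this gives $\int_0^\ell N\sim\ell^3/(6\pi^2a)$. Since $N$ is monotone, (A.7) follows.

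*From the global to the local law.* Put $D(\ell)=\operatorname{tr}\phi(\ell+\log H_{\nu_a})$. For $0\le y\le\eta\ell$, the measure $e^{-ax}1_{\{x\ge-y\}}dx$ is admissible and agrees with $\nu_a$ on $(0,\infty)$. It is also a translate of $e^{ay}\nu_a$, so its trace at level $\ell$ is $D(\ell+ay)$. Lemma A.2 allows $y$ to depend on $\ell$. Hence
$$\sup_{\ell\le\ell'\le(1+\eta)\ell}|D(\ell')-D(\ell)|\le C\eta\ell+o(\ell).$$
By Lemma A.1 and (A.7), the mean of $D$ over this interval is
$$\frac{\big(N((1+\eta)\ell)-N(\ell)\big)\int\phi+O(\ell)}{\eta\ell}=\frac{(1+\eta/2)\,\ell}{\pi^2a}\int\phi+o(\ell).$$
Letting $\ell\to\infty$ and then $\eta\to0$ proves the lemma. ∎

### A.4. Proof for diagonal $G$

Let $G=\operatorname{diag}(g_1,\dots,g_r)$ and $a_j=1+s_j$, and let $\nu$ be the measure (A.2). Put
$$\nu^0=\operatorname{diag}(g_1\nu_{a_1},\dots,g_r\nu_{a_r},0,\dots,0).$$
Let $\nu^\sharp$ equal $\nu$ on $(\eta\ell,\infty)$ and $\nu^0$ elsewhere. We claim that, uniformly in $F$,
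$$|\langle(H_{\nu^\sharp}-H_{\nu^0})F,F\rangle|\le o(1)\,\mathcal Q,\qquad\mathcal Q:=\langle(H_{\nu^0}+\delta)F,F\rangle.\tag{A.8}$$
Put $V(z)=(e^{-a_jz/2}F_j(z))_{j\le r}$ and $\mathcal I=(\eta\ell,2\ell]$. Note that $\int_0^\infty|V|^2dx\le C\mathcal Q$.

*A derivative bound.* Let $\chi=\chi_{\eta/2}$. By (A.6), each function $\chi(z)e^{-a_jz/2}$ is uniformly bounded on the strip and is $o(\sqrt\delta)$ on $(-\infty,0]$. Hence $\|\chi V\|\le C\|F\|$ and $\|\chi V\|_{L^2(\mathbb R)}^2\le C\mathcal Q$. For large $\ell$ we have $\xi^2\le\ell^2+\delta\cosh\pi\xi$ for all $\xi$. By (A.1), this gives $\|(\chi V)'\|^2_{L^2(\mathbb R)}\le C\ell^2\mathcal Q$. Since $\chi\ge1/2$ and $|\chi'|\le1$ on $\mathcal I$,
$$\int_{\mathcal I}|V'|^2dx\le C\ell^2\mathcal Q.\tag{A.9}$$

*Sampling.* Put $\omega_{jk}(dx)=e^{(a_j+a_k)x/2}\nu_{jk}(dx)$ for $j,k\le r$. Condition (3.1) says that
$$x\,\omega\big((x,x+\kappa/x]\big)\to\kappa G\qquad(x\to\infty).$$
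By monotonicity in $\kappa$, this convergence is locally uniform for $\kappa\in(0,\infty)$.

Fix $\kappa>0$, and split $\mathcal I$ into intervals $J$ of a common length $h\in[\kappa/(2\ell),\kappa/\ell]$. Then $\omega(J)=h(G+o(1))$ uniformly in $J$. Let $\bar V$ equal the mean of $V$ on each $J$, so that $\sup_J|V-\bar V|^2\le h\int_J|V'|^2$. By (A.9), the norm of $V-\bar V$ is at most $C\kappa\sqrt{\mathcal Q}$ in both $L^2(\mathcal I,\omega)$ and $L^2(\mathcal I,G\,dx)$, with $C$ independent of $\kappa$. The two norms of $\bar V$ agree up to a factor $1+o(1)$. Thus
$$\big|\,\|V\|_{L^2(\mathcal I,\omega)}-\|V\|_{L^2(\mathcal I,G\,dx)}\big|\le(C\kappa+o(1))\sqrt{\mathcal Q}.$$

Both $\nu$ and $\nu^0$ have mass $o(\delta)$ on $(2\ell,\infty)$. For $j>r$, smoothness of $b_j$ gives $\nu_{jj}((\eta\ell,\infty))=o(\delta)$. These parts change the norms by $o(\sqrt\delta)\|F\|=o(\sqrt{\mathcal Q})$. Since $\kappa$ is arbitrary, (A.8) follows.

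*Conclusion.* By (A.8), the operator $H_{\nu^\sharp}+\delta$ lies between $(1\pm o(1))(H_{\nu^0}+\delta)$. Hence $\|R_{\nu^\sharp}-R_{\nu^0}\|\to0$. We apply Lemma A.2 to $\nu,\nu^\sharp$, and (A.5) with $T=I$ to $\nu^\sharp,\nu^0$. This gives
$$\operatorname{tr}[Y\Phi(\nu)]=\sum_{j\le r}Y_{jj}\operatorname{tr}\phi(\ell+\log g_j+\log H_{\nu_{a_j}})+O(\eta\ell)+o(\ell).$$
Lemma A.3 and the limit $\eta\to0$ prove Theorem 3.4 for diagonal $G$.

### A.5. Proof for general $G$

Group the indices $j\le r$ into blocks of equal exponent. If $G$ is block diagonal, an orthogonal change of the $b_j$ within each block makes it diagonal. This change commutes with $\operatorname{diag}(\alpha_j)$, so the theorem holds in that case.

In general, block Gram–Schmidt orthogonalization gives a real matrix $U$ such that $U^\top GU$ is block diagonal and $(U-I)_{jk}=0$ unless $s_j<s_k$. For $\lambda_*>1$ and $k\le r$, put
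$$b_k'=b_k+\sum_{j:\ s_j<s_k}U_{jk}\,(\lambda_*+\Lambda)^{-(s_k-s_j)/2}\,b_j,$$
and put $b_k'=b_k$ for $k>r$. Then $b'$ is regular with the same exponents and with matrix $U^\top GU$. The theorem therefore holds for $b'$.

Moreover, $H_{b'}=T^*H_bT$, where $T-I$ multiplies Laplace transforms by the matrix with entries $(U-I)_{jk}(\lambda_*+\lambda)^{-(s_k-s_j)/2}$. Since $|\lambda_*+\lambda|\ge\lambda_*$ in the right half-plane, $\epsilon:=\|T-I\|\to0$ as $\lambda_*\to\infty$. The identity
$$(H_{b'}+\delta)^{-1}=T^{-1}\big(H_b+\delta(TT^*)^{-1}\big)^{-1}(T^*)^{-1}$$
shows that $\delta(H_{b'}+\delta)^{-1}$ and $\delta(H_b+\delta)^{-1}$ differ by at most $C\epsilon$, uniformly in $\ell$. By (A.5) and Lemma A.1, the traces for $b$ and $b'$ differ by at most $C\vartheta(C\epsilon)\ell$ for large $\ell$, with $C$ independent of $\lambda_*$. Letting $\lambda_*\to\infty$ completes the proof. ∎

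## Appendix B. Proofs of Proposition 4.1 and Corollary 4.2

Formula (B.1) below is a variant of the Kuznecov sum formula [19], for which we give a direct proof.

*Proof of Proposition 4.1.* For real $\psi\in C_c^\infty(\mathbb R)$, put $\psi_\lambda(\mu)=\psi(\log\lambda\cdot\log(\mu/\lambda))$, extended by zero to $\mu\le0$. We show that any functions $b_j$ with edges of orders $\gamma_j$ and amplitudes $\varphi_j$ satisfy
$$\lambda^{(s_j+s_k)/2}\log\lambda\;\langle\psi_\lambda(\Lambda)b_j,\psi_\lambda(\Lambda)b_k\rangle\to G_{jk}\int\psi^2,\tag{B.1}$$
where $s_j=\gamma_j+\frac12$ and
$$G_{jk}=\frac{\Gamma(\gamma_j+1)\Gamma(\gamma_k+1)}{2\pi}\cos\frac{\pi(\gamma_j-\gamma_k)}2\int_{\mathcal S}\varphi_j\varphi_k\,\frac{dS}{|\nabla\varrho|}.$$

*Reduction to one dimension.* Drop the index for the moment. Define $Jv=\varphi e^{\varrho}\,(v\circ\varrho)$ and $w(y)=y_+^\gamma e^{-y}$. Then $b-Jw\in C_c^\infty(\Omega)$, and
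$$\hat w(\xi)=(2\pi)^{-1/2}\,\Gamma(\gamma+1)\,(1+i\xi)^{-\gamma-1}.$$
Let $\Lambda_0=-d^2/dy^2$. Because $\mathsf D\nabla\varrho\cdot\nabla\varrho=1$, the second-order terms in $\Lambda J-J\Lambda_0$ cancel. Hence $\|(\Lambda J-J\Lambda_0)v\|\le C\|v\|_{H^1}$, and Duhamel's formula gives
$$\|(e^{i\tau\Lambda}J-Je^{i\tau\Lambda_0})v\|\le C|\tau|\,\|v\|_{H^1}.$$
Since $\int|\tau||\hat\psi_\lambda(\tau)|\,d\tau\le C\lambda^{-1}\log\lambda$, we obtain
$$\|(\psi_\lambda(\Lambda)J-J\psi_\lambda(\Lambda_0))v\|\le C\lambda^{-1}\log\lambda\,\|v\|_{H^1}.\tag{B.2}$$

For every integer $k\ge0$, the map $J:H^{2k}(\mathbb R)\to\operatorname{dom}(\Lambda^k)$ is bounded. By interior elliptic regularity, so is $J^*:\operatorname{dom}(\Lambda^k)\to H^{2k}(\mathbb R)$. Consequently,
$$\|\psi_\lambda(\Lambda)Jv\|\le C\lambda^{\mp k}\|v\|_{H^{\pm2k}}.$$

Fix a small $\epsilon>0$, and let $w_0$ be the part of $w$ with frequencies $\lambda^{1-\epsilon}\le\xi^2\le\lambda^{1+\epsilon}$. By the last estimate, $\psi_\lambda(\Lambda)J(w-w_0)$ decays faster than any power of $\lambda$. The same is true of $\psi_\lambda(\Lambda)(b-Jw)$. Also $\|w_0\|_{H^1}\le C\lambda^{(1+\epsilon)/2-(1-\epsilon)s/2}$. Applying (B.2) to $w_0$ gives
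$$\psi_\lambda(\Lambda)b=Jv_\lambda+O(\lambda^{-s/2-1/4})\ \text{ in }L^2(\Omega),\qquad v_\lambda=\psi_\lambda(\Lambda_0)w.$$

*Evaluation.* The formula for $\hat w$ gives $\|v_\lambda\|\le C\lambda^{-s/2}$ and $\|yv_\lambda\|\le C\lambda^{-s/2-1/2}\log\lambda$. By the coarea formula, $J_k^*J_j$ is multiplication by a smooth compactly supported function whose value at $y=0$ is $\int_{\mathcal S}\varphi_j\varphi_k\,dS/|\nabla\varrho|$. The inner product in (B.1) therefore equals this value times $\langle v_{\lambda,j},v_{\lambda,k}\rangle$, up to $O(\lambda^{-(s_j+s_k)/2-1/4})$. By Plancherel's theorem,
$$\langle v_{\lambda,j},v_{\lambda,k}\rangle=\frac{\Gamma(\gamma_j+1)\Gamma(\gamma_k+1)}\pi\Big(\cos\frac{\pi(\gamma_j-\gamma_k)}2+o(1)\Big)\int_0^\infty\psi_\lambda(\xi^2)^2\,\xi^{-s_j-s_k-1}\,d\xi.$$
The substitution $\xi^2=\lambda e^{u/\log\lambda}$ proves (B.1).

Approximating $1_{(0,\kappa]}$ from above and below by functions $\psi^2$, in the order of quadratic forms, now gives (3.1). Finally, $2\pi G$ is the Gram matrix of the functions
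$$\Gamma(\gamma_j+1)\,\varphi_j\,\big(\cos\tfrac{\pi\gamma_j}2,\ \sin\tfrac{\pi\gamma_j}2\big)\in L^2\big(\mathcal S,dS/|\nabla\varrho|;\mathbb R^2\big).$$
These are linearly independent when the amplitudes are, so $G$ is positive definite. ∎

*Proof of Corollary 4.2.* Assertion 1 follows from Proposition 4.1, Theorem 3.3 and (3.7), after ordering the nodes.

For assertion 2, condition (3.8) was verified in Section 4. By Theorem 3.8, it suffices to prove $\mu_n(\mathbf 1)\ge e^{-C\sqrt n}$ for large $n$.

Choose $\zeta,\zeta'\in C_c^\infty(\mathcal O)$ such that $\zeta\ge0$, $\zeta|_{\mathcal S}\not\equiv0$, and $\zeta'=1$ near $\operatorname{supp}\zeta$. Then $\zeta e_1$ and $\zeta'e_1$ have edges of order $\gamma$. By finite propagation speed [2],
$$\langle\cos(\tau\sqrt\Lambda)(1-\zeta')e_1,\zeta e_1\rangle=0\qquad\text{for small }|\tau|.$$
Outside any fixed neighborhood of $\tau=0$, the Fourier transform of $\xi\mapsto\psi_\lambda(\xi^2)^2$ has $L^1$ norm decaying faster than any power of $\lambda$. Hence $\langle\psi_\lambda(\Lambda)^2(1-\zeta')e_1,\zeta e_1\rangle$ decays in the same way.

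Put $s=\gamma+\frac12$. By (B.1), there are $c_1,c_2>0$, independent of $\psi$, such that
$$\lambda^s\log\lambda\,\langle\psi_\lambda(\Lambda)e_1,\psi_\lambda(\Lambda)\zeta e_1\rangle\to c_1\int\psi^2,\qquad\lambda^s\log\lambda\,\|\psi_\lambda(\Lambda)\zeta e_1\|^2\to c_2\int\psi^2.$$
Let $c_3=c_1^2/(2c_2)$. The Cauchy–Schwarz inequality and approximation of $1_{(0,\kappa]}$ from below give
$$\liminf_{\lambda\to\infty}\lambda^s\log\lambda\,\|E(I_{\lambda,\kappa})e_1\|^2\ge2c_3\kappa\qquad\text{for every }\kappa>0.$$

We can therefore partition a half-line into intervals $I=I_{\lambda,\kappa}$, with $\kappa\to0$ sufficiently slowly, such that $\|E(I)e_1\|^2\ge c_3\int_I\mu^{-1-s}d\mu$ on each of them. Choose a function $0\le g\le1$, constant on each interval, such that equality holds for $b=g(\Lambda)e_1$. Then $b$ alone is a regular family with exponent $s$.

The Gramian of $b$ is $g(\Lambda)W_1g(\Lambda)$, whose $n$-th eigenvalue is at most $\mu_n(\mathbf 1)$. Theorem 3.3(1), applied to $b$, gives the required lower bound. ∎
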